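\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,bm,natbib}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arsinh}{arsinh}
\newenvironment{proof}{\textbf{Proof.~}}{\hfill$\square$}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Performance limits of Newton-series observer-predictors of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how much disturbance attenuation can be gained by raising the order of the extended state observer in a predictor-based controller for discrete-time input-delayed plants. The order and all constant gains are free, and the disturbance frequencies fill a band $[0,\omega]$. We show that the observer's chain of accumulators imposes a constraint stronger than Bode's integral. For a minimal plant with a fixed delay, the disturbance gain stays bounded away from zero if $\omega>\pi/2$. For single-input single-output plants without zeros on the unit circle, we find the exact critical bandwidth. Below it, if such a plant is minimum phase and must tolerate time-varying uncertainties of size $\lambda$, the least gain is $\lambda^{\kappa+o(1)}$ as $\lambda\to0$. The exponent $\kappa$ is explicit and is attained by Chebyshev observer poles. It is less than $0.4219\ldots$ times the exponent of the best linear controller, and this constant is sharp. A change of disturbance model removes the loss. If, in addition, no plant pole lies outside the unit circle, we obtain the exact exponent for delays proportional to $\log(1/\lambda)$.
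\end{abstract}

\end{frontmatter}

\section{Introduction}

An input delay can be compensated by feeding back a prediction of the state \citep{Artstein}. When an unknown disturbance acts on the plant, that prediction requires a forecast of the disturbance. It also becomes more sensitive to modelling errors as the delay grows \citep{KK}.

Several forecasts have been proposed. \citet{Lechappe} and \citet{Wu} correct the classical predictor with its own past errors. \citet{Sanz} and \citet{Castillo} estimate derivatives of the disturbance and extrapolate them. \citet{Lima} develop the discrete-time scheme: an extended state observer estimates the finite differences of the disturbance up to order $r$, and Newton's series carries them across the delay. The same polynomial model underlies active disturbance rejection control \citep{Han} and high-order disturbance observers \citep{Kim}.

The appeal of these schemes is that $r$ can be raised at will. \citet{Lima} show that polynomial disturbances of degree up to $r$ are cancelled. In their Remark~11 they suggest that a larger $r$ may also tighten the bounds for sinusoids, and they search numerically for gains that balance attenuation against delay and uncertainty. This leaves open what the best design in the whole family can achieve.

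The known limitations do not answer the question. The Bode and Poisson integrals \citep{FL,SH} and the waterbed effect \citep{FZ} have been applied to discrete-time disturbance observers, for instance by \citet{Sariyildiz}. However, they hold for all linear controllers, so they cannot tell whether an observer with arbitrarily many free gains is as good as an unrestricted one. In delta-sigma modulation it is well known that spreading zeros over the band helps at a given order \citep{Schreier}, and richer disturbance models have been used in observers \citep{FengGuo}. We are not aware of a result showing a loss that persists over all orders and gains, or measuring it.

In this work we prove that such a loss exists and compute it. The main novelties are: i) a sharp inequality for controllers built on a chain of accumulators, which yields a bandwidth barrier and an attenuation bound for multivariable plants; ii) for single-input single-output (SISO) plants without zeros on the unit circle, the exact barrier and, when the zero that sets it is real or infinite, the exact attenuation exponent for small uncertainties, which is below $42.2\%$ of the unrestricted one; iii) the exact exponent when the delay grows too, for minimum-phase SISO plants without poles outside the unit circle; iv) a loss at least as large for narrow bands at a fixed robustness level, for SISO plants without poles or zeros on the unit circle. Chebyshev filters, logarithmic potentials \citep{ST} and the unrestricted Poisson bound are classical. What is new is the optimality of the Chebyshev design over all orders, and the resulting laws.

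\textbf{Notation.} A real polynomial or matrix is Schur if its roots or eigenvalues lie in $|z|<1$. A transfer function is stable if it is proper with poles in $|z|<1$, and $\|\cdot\|_\infty$ is its peak norm on the unit circle. The band is the arc $\{e^{i\theta}:|\theta|\le\omega\}$, where $0<\omega<\pi$. We write $\Delta w(k)=w(k+1)-w(k)$, $[a]_+=\max\{a,0\}$ and $\Lambda=\log(1/\lambda)$. Positive constants $c$ and $c'$ may change from line to line. They never depend on $\lambda$, on the observer order or on the observer gain.

\section{Problem formulation}

\subsection{General view}

We study the plant of \citet{Lima},
\begin{equation}\label{plant}
\begin{cases}
x(k+1)=A_\Omega(k)x(k)+B_\Omega(k)e(k),\\
e(k)=u(k-d)+w(k),\\
y(k)=Cx(k)+D_ww(k),
\end{cases}
\end{equation}
with state $x\in\reals^n$, input and disturbance $u,w\in\reals^m$, and known delay $d\ge0$. The uncertainty is
\begin{equation}\label{unc}
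(A_\Omega(k),B_\Omega(k))=(A,B)+\lambda E\Omega(k)(F_A,F_B),
\end{equation}
where $\Omega(k)$ is any real sequence with $\|\Omega(k)\|\le1$.

Since $u$ is known, we may use $\tilde y(k)=y(k)+D_wu(k-d)$ in place of $y(k)$. Put $q=F_Ax+F_Be$ and $p=\lambda\Omega q$. Then $x(k+1)=Ax+Be+Ep$ and $\tilde y=Cx+D_we$, and in terms of transfer matrices
\[
\tilde y=Ge+G_{yp}p,\qquad q=G_{qe}e+G_{qp}p .
\]
Let $\chi(z)=\det(zI-A)$. The first assumption is in force throughout.

\begin{assum}\label{a:min}
The triple $(A,B,C)$ is controllable and observable, and $B$ has full column rank.
\end{assum}

The next one is used only when robustness against \eqref{unc} is required.

\begin{assum}\label{a:unc}
$G_{qe}$ has full column normal rank, and $G=G_{yp}X$ for some rational matrix $X$.
\end{assum}

For a SISO plant, Assumption~\ref{a:unc} says only that $E\ne0$ and $(F_A,F_B)\ne0$. Our exact results concern the following plants.

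\begin{assum}\label{a:siso}
The signals $u$ and $y$ are scalar, and the polynomial $N=\chi G$ has no root on the unit circle.
\end{assum}

Such a plant is minimum phase if $N$ has no root in $|z|>1$.

\subsection{Attenuation and robustness}

A \emph{linear controller} is a finite-dimensional, time-invariant, strictly proper linear system from $\tilde y$ to $u$. We count the delay line as part of it. Its transfer matrix from $\tilde y(k)$ to $u(k-d)$ is then $\mathcal C(z)=O(z^{-d-1})$, and we denote its characteristic polynomial by $\chi_c$.

The nominal loop has $e=Sw$ with $S=(I-\mathcal CG)^{-1}$. Let $T_{xw}$ and $T_{qp}$ be its transfer matrices from $w$ to $x$ and from $p$ to $q$. For a stable nominal loop, the \emph{disturbance gain} is
\[
\eps=\max_{|\theta|\le\omega}\|T_{xw}(e^{i\theta})\|.
\]
Because $BS=(zI-A)T_{xw}$, we have
\begin{equation}\label{Seps}
\|S\|\le c\,\eps\quad\text{on the band.}
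\end{equation}
A controller is \emph{$\lambda$-robust} if the closed loop with $w=0$ is exponentially stable, uniformly over all sequences $\Omega$. No particular Lyapunov certificate is required.

\section{Prediction scheme}

\subsection{High-order extended state observer}

Given a disturbance model $(\Pi,H)$ and a gain $L=(L_x,L_w)$, consider the observer
\begin{equation}\label{obs}
\begin{aligned}
\hat x(k+1)&=A\hat x(k)+B\big(u(k-d)+H\hat{\bm w}(k)\big)\\
&\quad+L_xe_y(k),\\
\hat{\bm w}(k+1)&=\Pi\hat{\bm w}(k)+L_we_y(k),
\end{aligned}
\end{equation}
where $e_y=y-C\hat x-D_wH\hat{\bm w}$, and the control law
\begin{equation}\label{law}
\begin{aligned}
u(k)&=Kx_d(k)-H\Pi^d\hat{\bm w}(k),\\
x_d(k)&=A^d\hat x(k)\\
&\quad+\sum_{j=1}^dA^{j-1}B\big(u(k-j)+H\Pi^{d-j}\hat{\bm w}(k)\big).
\end{aligned}
\end{equation}
In the scheme of \citet{Lima}, the blocks $\hat w_0,\dots,\hat w_r$ of $\hat{\bm w}$ estimate $w,\Delta w,\dots,\Delta^rw$. Accordingly, $\Pi$ has identity blocks on its diagonal and first superdiagonal, and $H$ selects $\hat w_0$. Then $H\Pi^s\hat{\bm w}=\sum_{j=0}^r\binom sj\hat w_j$ is the truncated Newton series. With this model we call \eqref{obs}--\eqref{law} a \emph{Newton controller}.

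Let $\eps_N(\lambda,d)$ be the infimum of $\eps$ over all $\lambda$-robust Newton controllers, with $r$, $K$ and $L$ free. Let $\eps_{\rm lin}(\lambda,d)$ be the infimum over all $\lambda$-robust linear controllers.

\subsection{Structure of the closed loop}

Let $\mu$, $\chi_K$ and $\chi_L$ be the characteristic polynomials of $\Pi$, of $A+BK$ and of the observer error matrix.

\begin{lem}\label{l:str}
For \eqref{obs}--\eqref{law} we have $\chi_c=\mu\psi$, with $\psi$ monic of degree $n+md$. The nominal closed-loop polynomial is $z^{md}\chi_K\chi_L$, and
\begin{equation}\label{detS}
\det S=\frac{\chi\,\mu\,\psi}{z^{md}\chi_K\chi_L}.
\end{equation}
\end{lem}
\begin{proof}
The controller state is $(\hat x,\hat{\bm w},u(k-1),\dots,u(k-d))$. Suppose that $\tilde y=0$, $\hat x=0$ and $u(k-j)=-H\Pi^{d-j}\hat{\bm w}$ for $1\le j\le d$. Then $x_d=0$ and $e_y=0$, so this subspace is invariant and carries the dynamics $\Pi$. Hence $\mu$ divides $\chi_c$.

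In the nominal loop with $w=0$, the error $(x-\hat x,-\hat{\bm w})$ is autonomous, with polynomial $\chi_L$. Where it vanishes, the loop is the classical predictor feedback, with polynomial $z^{md}\chi_K$. Finally, the closed-loop polynomial also equals $\chi\chi_c\det(I-\mathcal CG)$.
\end{proof}

For a Newton controller, $\mu=(z-1)^{m(r+1)}$. Thus, however large $r$ is, at most $2n+md$ zeros of $\det S$ differ from $1$.

\section{Nominal analysis and design}

\subsection{Theoretical preliminaries}

We change the frequency variable to
\begin{equation}\label{t}
t(z)=iY_0\,\frac{z+1}{z-1},\qquad Y_0=\tan\frac\omega2 .
\end{equation}
The region $|z|>1$ becomes the upper half-plane, and the band becomes $\{t\in\reals:|t|\ge1\}$. Also $t(1)=\infty$ and $t(\infty)=iY_0$. We use the same letter for a function of $z$ and the corresponding function of $t$.

Call a polynomial $P(t)$ \emph{admissible} if its roots lie in $\operatorname{Im}t<0$ and $|P(-\bar t)|=|P(t)|$. A stable real rational function with at most $M$ zeros other than $z=1$ has the form $Q/P$, with $P$ admissible and $\deg Q\le M$.

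The results are expressed through the functions
\begin{equation}\label{Gamma}
\begin{aligned}
\Gamma(Y)&=\sup_{\xi>0}\frac{\xi}{\arsinh(Y\cosh\xi)},\\
\Gamma_0(Y)&=\frac{\pi}{2\arctan Y},
\end{aligned}
\end{equation}
and the constants
\[
\ell=\max_{\xi>0}\frac{\xi}{\cosh\xi}=0.6627\ldots,\quad c_*=\frac{2\ell}{\pi}=0.4219\ldots
\]
The number $\ell$ is known as the Laplace limit. The function $\Gamma$ is nonincreasing and equals $1$ for $Y\ge1$. Concavity of $\arsinh$ gives
\begin{equation}\label{scale}
\Gamma(Y/t_0)\le t_0\Gamma(Y)\quad\text{for }t_0\ge1,
\end{equation}
so $\Gamma$ is continuous.

For $Y<1$, the quotient defining $\Gamma$ tends to $0$ as $\xi\to0$ and to $1$ from above as $\xi\to\infty$. It therefore has a maximizer $\xi$, and $\Gamma(Y)>1$. With $\sigma=\arsinh(Y\cosh\xi)$, stationarity reads
\begin{equation}\label{stat}
1/\Gamma(Y)=\sigma/\xi=\tanh\xi\,\tanh\sigma .
\end{equation}
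In particular $\xi\tanh\xi=\sigma\coth\sigma>1$, so $\xi>1$.

\begin{lem}\label{l:ratio}
For all $Y>0$, $\Gamma(Y)-1<c_*(\Gamma_0(Y)-1)$. As $Y\to0$, $Y\Gamma(Y)\to\ell$, so $c_*$ cannot be reduced.
\end{lem}
\begin{proof}
Only $Y<1$ needs proof. Write the maximizer as $\xi=\sigma+v$ with $v>0$. Expanding $\cosh(\sigma+v)$ gives
\[
\cosh\xi-\tfrac2\pi\sinh\sigma\ge\cosh\sigma\,\min\{\cosh v,\ e^v-\tfrac2\pi\}.
\]
We have $\ell\cosh v\ge v$ and $\ell e^v\ge1+\log\ell+v\ge c_*+v$, so the minimum is at least $v/\ell$. Divide by $\sinh\sigma=Y\cosh\xi$ and use $\coth\sigma>1/\sigma$ to get
\[
\Gamma(Y)-1=\frac v\sigma<\frac\ell Y-c_*\le c_*(\Gamma_0(Y)-1).
\]
Conversely, $\arsinh s\le s$ gives $\Gamma(Y)\ge\ell/Y$.
\end{proof}

The next lemma is the source of all the limitations below. It resembles Poisson's formula, but it puts positive weight on a single frequency.

\begin{lem}\label{l:key}
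The following hold for all admissible polynomials $P$, of any degree.
\begin{enumerate}
\item If $\operatorname{Im}\tau>0$, $t$ is real and $\operatorname{Re}(\tau^2)\le t^2\le|\tau|^2$, then $|P(t)|\le|P(\tau)|$.
\item Let $Y>0$, $1\le t_0\le3/2$ and $\alpha=1/\Gamma(Y/t_0)$. There is a density $\varrho$ on $[-1,1]$, independent of $P$, with
\begin{equation}\label{rho}
\int\varrho\,dt=1-\alpha,\qquad 0\le\varrho(t)\le\frac{4Y}{\pi(t^2+Y^2)},
\end{equation}
such that
\begin{equation}\label{key}
\alpha\log|P(t_0)|+\int\varrho\log|P|\,dt\le\log|P(iY)|.
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{app:key}.
\end{proof}

A bounded number of zeros changes \eqref{key} only by a constant.

\begin{prop}\label{p:zeros}
Let $F\not\equiv0$ be a stable real rational function with at most $M$ zeros other than $z=1$. Let $0<Y<1$ and $0<\eta\le1/2$. For some $t_0\in[1,1+\eta]$, and the corresponding $\alpha$ and $\varrho$,
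\begin{equation}\label{key2}
\log|F(iY)|\le\alpha\log|F(t_0)|+\int\varrho\log|F|\,dt+c,
\end{equation}
where $c$ depends only on $M$ and $\eta$.
\end{prop}
\begin{proof}
Write $F=Q/P$. Choose $t_0$ so that $\pm t_0$ are at distance at least $\eta/(2M+2)$ from the roots of $Q$. Let $\nu$ be the probability measure $\varrho\,dt+\frac\alpha2(\delta_{t_0}+\delta_{-t_0})$. For each root $s$ of $Q$,
\[
\int\log\frac{|iY-s|}{|t-s|}\,d\nu(t)\le\int\log\Big(1+\frac{|t-iY|}{|t-s|}\Big)d\nu(t).
\]
The atoms contribute at most a constant depending on $M$ and $\eta$. By \eqref{rho} and the substitution $t\mapsto Yt$, the density contributes at most
\[
\frac4\pi\int_\reals\frac{\log(1+|t-i|)+\log(1+|t-s/Y|^{-1})}{1+t^2}\,dt,
\]
which is bounded by an absolute constant. Hence $\log|Q(iY)|\le\int\log|Q|\,d\nu+c$. Since $|Q|$ is even on $\reals$, combining this with \eqref{key} gives \eqref{key2}.
\end{proof}

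\subsection{Nominal observer-predictor design}\label{s:design}

In this subsection Assumption~\ref{a:siso} holds. Fix any $K$ such that $A+BK$ is Schur. Fix also a cycle $\gamma$ in $|z|>1$ that winds once around the closed unit disk and each pole of $G$, and zero times around each root of $N$ in $|z|>1$.

\begin{lem}\label{l:design}
Let $(\Pi,H)$ be observable, with $\mu$ coprime to $N$ and with its roots in $|z|\le1$. Let $a$ be a monic Schur polynomial of the same degree as $\mu$, and let $f$ be a nonzero constant multiple of $a/\mu$. Then some $L$ makes the nominal loop stable and gives, on the unit circle,
\begin{equation}\label{design}
\|T_{xw}\|\le c\,\frac{m_f}{|f|},\qquad\|T_{qp}\|\le c\Big(1+\frac{m_f}{|f|}\Big),
\end{equation}
where $m_f=\max_{z\in\gamma}|z^df(z)|$. The constant $c$ is independent of $d$, $\mu$ and $a$.
\end{lem}
\begin{proof}
We may take $f=a/\mu$. Let $a_0$ be the monic polynomial of degree $n$ whose roots are the stable roots of $N$, completed by roots at $0$. The extended system is observable by the Hautus test, so we can choose $L$ with $\chi_L=a_0a$.

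Write $\mathcal C=n_c/\chi_c$. Since $\mathcal C=O(z^{-d-1})$, we have $\deg n_c<\deg(\mu\chi)$. By Lemma~\ref{l:str}, the closed-loop polynomial is
\begin{equation}\label{dioph}
\chi_{cl}=\mu\chi\psi-Nn_c=z^d\chi_Ka_0a .
\end{equation}
Thus the stable factor of $N$ divides $\psi$, and
\[
\frac\psi N-\frac{n_c}{\mu\chi}=z^df\,\frac{\chi_Ka_0}{\chi N}.
\]
The first term is analytic inside $\gamma$. The second is strictly proper and has all its poles inside $\gamma$, so its Cauchy integral over $\gamma$ vanishes at interior points. The Cauchy integral of the right side therefore equals $\psi/N$ on the unit circle, which gives $|\psi|\le c\,m_f$ there.

It follows that $|\chi_c/\chi_{cl}|\le c\,m_f/|f|$ on the circle. Since $N$ has no root there, \eqref{dioph} also gives $|n_c/\chi_{cl}|\le c(1+m_f/|f|)$. The loop equations are
\[
\begin{bmatrix}zI-A&-B\\-n_cC&\ \chi_c-n_cD_w\end{bmatrix}
\begin{bmatrix}x\\e\end{bmatrix}=\begin{bmatrix}Ep\\\chi_cw\end{bmatrix}.
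\]
Their determinant is $\chi_{cl}$, and the controller enters only through the last row, linearly. Cramer's rule now yields \eqref{design}.
\end{proof}

We use two families $f_\rho$, $\rho=1,2,\dots$ For suitable $\xi,\sigma>0$, both satisfy
\begin{equation}\label{family}
\begin{aligned}
&|f_\rho|\ge1\ \text{on the circle},\qquad|f_\rho|\le2e^{\rho\sigma}\ \text{on }\gamma,\\
&|f_\rho|\ge\tfrac12e^{\rho\xi}\ \text{on the band}.
\end{aligned}
\end{equation}

\emph{Newton model with Chebyshev poles.} Fix $\xi>0$, and take $r=\rho-1$, so that $\mu=(z-1)^\rho$. Let the roots of $a$ be $z_j=(t_j+iY_0)/(t_j-iY_0)$, where
\begin{equation}\label{poles}
t_j=\frac1{\cosh\xi}\cos\frac{(j-\frac12)\pi+i\arsinh1}{\rho},\quad1\le j\le\rho .
\end{equation}
Then $a/\mu$ is an admissible polynomial in $t$. A multiple $f_\rho$ of it satisfies $|f_\rho|^2=1+T_\rho(s)^2$ for real $s=t\cosh\xi$, where $T_\rho$ is the Chebyshev polynomial. This gives both lower bounds in \eqref{family}. By the maximum principle, $|f_\rho|\le\sqrt2\,|s+\sqrt{s^2-1}|^\rho$ in the upper half-plane. Hence \eqref{family} holds with
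\begin{equation}\label{sigN}
\sigma=\max_{z\in\gamma}\arsinh(|t(z)|\cosh\xi).
\end{equation}

\emph{Band model.} Let $h(z)$ be the harmonic measure of the band in $|z|>1$, and let $\eta>0$. Choose a continuous even function $\varphi\ge0$ on the circle that equals $1$ on the band and whose Poisson integral is at most $h+\eta/2$ on $\gamma$. By trigonometric approximation and Fej\'er--Riesz factorization, there is a Schur polynomial $\mu_0$, coprime to $N$, with $\varphi\le-\log|\mu_0|\le\varphi+\eta/2$ on the circle. Take $\mu$ proportional to $\mu_0^\rho$ and $f_\rho=(z^{\deg\mu_0}/\mu_0)^\rho$. Then \eqref{family} holds with
\begin{equation}\label{sigB}
\xi=1,\qquad\sigma=\max_\gamma h+\eta .
\end{equation}
We will use the formula $h=\frac1\pi\arg\frac{1+t}{1-t}$. It gives $h=1/\Gamma_0(Y)$ at $t=iY$, and $h\le1/\Gamma_0(|t|)$ when $|t|<1$.

\subsection{The bandwidth barrier}

Under Assumption~\ref{a:siso}, let $\mathcal Z$ consist of $\infty$ and the roots of $N$ in $|z|>1$. Define $\omega_N\in(0,\pi/2]$ and $Y_*$ by
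\begin{equation}\label{omegaN}
\tan\frac{\omega_N}2=\min_{z\in\mathcal Z}\Big|\frac{z-1}{z+1}\Big|,\qquad Y_*=\frac{\tan(\omega/2)}{\tan(\omega_N/2)}.
\end{equation}
Thus $Y_*=\max_{\mathcal Z}|t(z)|$. A minimizer in \eqref{omegaN} is called a \emph{critical zero}. For a minimum-phase plant it is $\infty$, and $\omega_N=\pi/2$. Every stabilizing controller has $S=1$ on $\mathcal Z$.

\begin{thm}\label{t:barrier}
Fix the delay $d$ and let $\lambda=0$.
\begin{enumerate}
\item Suppose that $\omega>\pi/2$, or that Assumption~\ref{a:siso} holds and $\omega>\omega_N$. Then there is $c>0$ such that every stabilizing Newton controller has $\eps\ge c$, whatever $r$, $K$ and $L$.
\item Under Assumption~\ref{a:siso}, if $\omega<\omega_N$, Newton controllers make $\eps$ arbitrarily small. With the band model, the scheme \eqref{obs}--\eqref{law} does so for every $\omega<\pi$.
\end{enumerate}
\end{thm}
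\begin{proof}
For item 1, write $\det S=Q/P$ with $\deg Q\le2n+md$. Let $\tau$ be $iY_0$ in the first case, and the image of a critical zero in the second. Then $\det S(\tau)=1$, $\operatorname{Im}\tau>0$ and $|\tau|>1$. The numbers $t\ge1$ with $\operatorname{Re}(\tau^2)\le t^2\le|\tau|^2$ form an interval of positive length in the band. On it, Lemma~\ref{l:key} gives $|\det S(t)|\ge|Q(t)|/|Q(\tau)|$. As the degree of $Q$ is bounded, the maximum of this quotient over the interval is at least a positive constant. Now use \eqref{Seps}.

For item 2, let $\gamma$ consist of a large circle and small, negatively oriented circles around the finite points of $\mathcal Z$. Then $\max_\gamma|t|$ is as close to $Y_*<1$ as we wish, so \eqref{sigN} gives $\sigma<\xi$ for a suitable $\xi$. By Lemma~\ref{l:design}, $\eps\le ce^{\rho(\sigma-\xi)}\to0$. For the band model the same argument applies, since $\max_\gamma h<1$.
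\end{proof}

\section{Disturbance attenuation and robust design}

Below the barrier, attenuation is limited by robustness. We first convert robust stability into a bound on $S$. The test by random signs is the classical mean-square argument \citep{WB}.

\begin{lem}\label{l:rob}
Let Assumption~\ref{a:unc} hold and $0<\lambda\le1$. Let $\varrho$ be a density on $[-1,1]$ with mass $1-\alpha$ and with $0\le\varrho\le c'$. Every $\lambda$-robust linear controller satisfies
\[
\int\varrho\log\|S\|\,dt\le(1-\alpha)\Lambda+c,
\]
where $c$ depends on $c'$, $\omega$ and the plant matrices, but not on $d$.
\end{lem}
\begin{proof}
Let $g$ be the impulse response of a nonzero entry $(i,j)$ of $T_{qp}$, so that $g(0)=0$. Let the entry $(j,i)$ of $\Omega(k)$ be independent random signs $s(k)$, and let the other entries vanish. Then
\[
q_i(k)=q_i^0(k)+\lambda\sum_{l<k}g(k-l)s(l)q_i(l),
\]
where the free response $q_i^0$ is nonzero for some initial state. The terms on the right are orthogonal. The sum $\Sigma=\sum_k\mathbb E\,q_i(k)^2$, which is finite by robustness, therefore satisfies $\Sigma=\|q_i^0\|_2^2+\lambda^2\|g\|_2^2\Sigma$. Hence $\lambda\|g\|_2<1$, and Parseval's identity gives $\int_{-1}^1\lambda\|T_{qp}\|\,dt\le c$.

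Next, $T_{qp}=G_{qp}+G_{qe}S\mathcal CG_{yp}$ and $S-I=S\mathcal CG$, so
\[
G_{qe}(S-I)=(T_{qp}-G_{qp})X .
\]
Multiply by a rational left inverse of $G_{qe}$. This gives $\log\|S\|\le\Lambda+\lambda\|T_{qp}\|+\phi(t)$, where the fixed function $\phi$ has only logarithmic singularities. Integration against $\varrho$ completes the proof.
\end{proof}

In the other direction, the designs of Section~\ref{s:design} give the following.

\begin{lem}\label{l:ach}
Let Assumption~\ref{a:siso} and \eqref{family} hold, with $|z|\le R$ on $\gamma$. Suppose that $\lambda\to0$ and $d/\Lambda\to\delta\ge0$, where $\delta\log R<1$. Then the family contains $\lambda$-robust controllers with
\begin{equation}\label{ach}
\liminf\frac{\log\eps}{\log\lambda}\ge\frac\xi\sigma(1-\delta\log R)-1 .
\end{equation}
\end{lem}
\begin{proof}
Take $\rho=\lfloor(\Lambda-d\log R-c')/\sigma\rfloor$, so that $m_f\le2e^{-c'}/\lambda$. For a large constant $c'$ and small $\lambda$, \eqref{design} gives $\lambda\|T_{qp}\|_\infty\le1/2$. The controller is then $\lambda$-robust by the small-gain theorem. Moreover, $\eps\le ce^{\Lambda-\rho\xi}$.
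\end{proof}

\subsection{The exact exponent for a fixed delay}

\begin{thm}\label{t:fixed}
Let Assumption~\ref{a:unc} hold, fix $d$, and let $\lambda\to0$.
\begin{enumerate}
\item For any number of inputs and outputs, and $\omega<\pi/2$,
\[
\limsup\frac{\log\eps_N(\lambda,d)}{\log\lambda}\le\Gamma(Y_0)-1 .
\]
\item Suppose that Assumption~\ref{a:siso} holds, that some critical zero is real or infinite, and that $\omega<\omega_N$. Then
\begin{equation}\label{main}
\begin{aligned}
\eps_N(\lambda,d)&=\lambda^{\Gamma(Y_*)-1+o(1)},\\
\eps_{\rm lin}(\lambda,d)&=\lambda^{\Gamma_0(Y_*)-1+o(1)} .
\end{aligned}
\end{equation}
The ratio of the two exponents is less than $c_*$, and tends to $c_*$ as $\omega\to0$. With any fixed stabilizing $K$, the first is attained by the poles \eqref{poles} and the second by the band model.
\end{enumerate}
\end{thm}
\begin{proof}
Put $Y=Y_0$ in item 1 and $Y=Y_*$ in item 2. In both cases $\det S(iY)=1$. Apply Proposition~\ref{p:zeros} to $\det S$. Using $|\det S|\le\|S\|^m$, Lemma~\ref{l:rob} and \eqref{Seps}, we obtain
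\begin{equation}\label{balance}
0\le\alpha\log\eps+(1-\alpha)\Lambda+c .
\end{equation}
By \eqref{scale}, $1/\alpha\le(1+\eta)\Gamma(Y)$. Letting $\lambda\to0$ and then $\eta\to0$ bounds the Newton exponent by $\Gamma(Y)-1$.

For an arbitrary linear controller, use Poisson's inequality for $\log|S|$ at $iY$ in place of \eqref{key2}. This gives \eqref{balance} with $\alpha=1/\Gamma_0(Y)$.

For the reverse inequalities, choose $\gamma$ as in the proof of Theorem~\ref{t:barrier}, with $|t|\le Y_*+\eta<1$ on $\gamma$. Apply Lemma~\ref{l:ach} with $\delta=0$. By \eqref{sigN}, the Newton model reaches $\xi/\sigma\ge\Gamma(Y_*+\eta)$. By \eqref{sigB}, the band model has $\sigma/\xi\le1/\Gamma_0(Y_*+\eta)+\eta$. Letting $\eta\to0$ proves \eqref{main}. The statement on the ratio is Lemma~\ref{l:ratio}.
\end{proof}

\begin{rem}
The limitations in Theorems~\ref{t:barrier} and~\ref{t:fixed} use only the fact that $\chi_c$ has a bounded number of roots other than $1$. They hold for every family of linear controllers with that property, so adding a compensator of fixed order does not remove them. Also, the bound on the Newton exponent uses only frequencies arbitrarily close to $\omega$. It therefore applies even to a single sinusoid whose frequency is known to lie in a short interval ending at $\omega$.
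\end{rem}

\subsection{Long delays}

A fixed delay does not appear in \eqref{main}. It enters the exponent when $d$ is of order $\Lambda$. For $R>1$ let $Y(R)=Y_0(R+1)/(R-1)$, and define
\begin{equation}\label{Edelta}
\mathcal E(\delta)=\sup_{R>1}\big[\Gamma(Y(R))(1-\delta\log R)-1\big]_+ .
\end{equation}
Define $\mathcal E_0(\delta)$ in the same way with $\Gamma_0$ in place of $\Gamma$. In \eqref{Edelta}, the delay acts like a real unstable zero at $z=R$. The designer chooses its position and pays $d\log R$ out of the robustness budget $\Lambda$.

The number of zeros of $S$ away from $1$ now grows with $\Lambda$, so Proposition~\ref{p:zeros} no longer suffices. The next lemma shows that a Newton predictor cannot use these zeros to shape the sensitivity.

\begin{lem}\label{l:long}
Let Assumption~\ref{a:siso} hold and $0<\eta<1/3$. For all large $d$ and every stabilizing Newton controller, there are an admissible polynomial $P$, numbers $V>0$ and $R>1$, and a function $U\ge0$ such that
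\begin{gather}
\log|S|\ge\log V-\log|P|-U\quad\text{on the circle},\label{long1}\\
\int_{-2}^2U\,dt\le c\log d,\label{long2}\\
\log\frac{V}{|P(iY(R))|}\ge(1-2\eta)d\log R-c\log d .\label{long3}
\end{gather}
The constant $c$ and the threshold on $d$ depend only on $n$, $\omega$ and $\eta$.
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{app:long}.
\end{proof}

\begin{thm}\label{t:long}
Let Assumptions~\ref{a:unc} and~\ref{a:siso} hold. Suppose that $\lambda\to0$ and $d/\Lambda\to\delta\in(0,\infty)$. Then
\begin{equation}\label{longup}
\limsup\frac{\log\eps_N(\lambda,d)}{\log\lambda}\le\mathcal E(\delta)\le c_*\mathcal E_0(\delta).
\end{equation}
If the plant is minimum phase and has no pole in $|z|>1$, then
\[
\eps_N(\lambda,d)=\lambda^{\mathcal E(\delta)+o(1)},\qquad\eps_{\rm lin}(\lambda,d)\le\lambda^{\mathcal E_0(\delta)+o(1)} .
\]
\end{thm}
\begin{proof}
Take a $\lambda$-robust Newton controller and apply Lemma~\ref{l:long}. By \eqref{long2}, some $t_0\in[1,1+\eta]$ has $U(t_0)\le c\log d$. Use \eqref{key} with this $t_0$ and $Y=Y(R)$. Since $Y\ge Y_0$, both $\varrho$ and $1/\alpha$ are bounded independently of the controller. From \eqref{long1}--\eqref{long3} we get
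\begin{align*}
(1-2\eta)d\log R&\le\alpha\log|S(t_0)|\\
&\quad+\int\varrho\log|S|\,dt+c\log d\\
&\le\alpha\log\eps+(1-\alpha)\Lambda+c'\log d,
\end{align*}
where the last step uses Lemma~\ref{l:rob} and \eqref{Seps}. By \eqref{scale}, $\log\eps/\log\lambda$ is therefore at most
\[
\sup_{R>1}\big[(1+\eta)\Gamma(Y(R))\big(1-(1-3\eta)\delta\log R\big)-1\big]_++o(1).
\]
For small $\eta$ only a bounded range of $R$ contributes, and $\Gamma(Y(R))\le\Gamma(Y_0)$. So this supremum tends to $\mathcal E(\delta)$ as $\eta\to0$.

For the second inequality in \eqref{longup}, let $0<\beta\le1$. Lemma~\ref{l:ratio} gives
\[
\Gamma\beta-1=(\Gamma-1)\beta-(1-\beta)\le c_*(\Gamma_0\beta-1),
\]
and we take $\beta=1-\delta\log R$.

Under the additional hypotheses, $\gamma$ can be any circle $|z|=R>1$. On it, both $|t|$ and $h$ are largest at $z=R$, where they equal $Y(R)$ and $1/\Gamma_0(Y(R))$. Apply Lemma~\ref{l:ach} with \eqref{sigN} and \eqref{sigB}, and optimize over $R$, $\xi$ and $\eta$. Letting $R\to1$ covers the case in which the supremum is zero.
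\end{proof}

\subsection{A fixed robustness level}

The loss is not confined to small uncertainties. Consider a SISO plant with no poles or zeros on the unit circle, and the robustness index
\[
J(S)=\|W_0+W_1S\|_\infty ,
\]
where $W_0$ and $W_1$ are continuous matrix functions on the circle and $W_1$ is nowhere zero. Examples are $\|S\|_\infty$ and $\|1-S\|_\infty$. So is $\|T_{qp}\|_\infty$, if $G_{qe}G_{yp}$ does not vanish on the circle. Let $\eps_N^J(\omega,J_0)$ and $\eps_{\rm lin}^J(\omega,J_0)$ be the infima of $\eps$ over stabilizing Newton and linear controllers with $J(S)\le J_0$.

\begin{thm}\label{t:narrow}
For such a plant, any fixed delay and any $J_1>J_0$,
\begin{multline*}
\limsup_{\omega\to0}\ \omega\log\frac1{\eps_N^J(\omega,J_0)}\\
\le c_*\liminf_{\omega\to0}\ \omega\log\frac1{\eps_{\rm lin}^J(\omega,J_1)} .
\end{multline*}
\end{thm}
\begin{proof}
Here $\|T_{xw}\|$ and $|S|$ are comparable on the circle. We use the standard description of achievable sensitivities \citep{DFT}. A stable real rational $S$ comes from a stabilizing linear controller if and only if, counting multiplicities, $S$ vanishes at the unstable poles of $G$ and $1-S$ vanishes at the zeros of $z^{-d-1}G$ in $1<|z|\le\infty$. We call these the interpolation conditions.

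If no Newton controller has $J\le J_0$, there is nothing to prove. Otherwise the right side is nonnegative, so we may take $\beta>0$ smaller than the left side. There are then $\omega_k\to0$ and Newton sensitivities $S_k$ with $J(S_k)\le J_0$ and $|S_k|\le e^{-\beta/\omega_k}$ on the $k$th band.

The $S_k$ are uniformly bounded. A subsequence converges weak-$*$ on the circle, and locally uniformly outside it, to a bounded analytic $S_\infty$. This limit satisfies the interpolation conditions and $J(S_\infty)\le J_0$. Also $\|W_0(1)\|\le J_0$, because $S_k(1)=0$.

Put $s=(z+1)/(z-1)$ and fix a real $z>1$. Apply Proposition~\ref{p:zeros} to $S_k$ with $Y=s\tan(\omega_k/2)$. Since $Y\Gamma(Y)\to\ell$, passing to the limit gives
\[
|S_\infty(z)|\le ce^{-bs},\qquad b=\frac{\beta}{2\ell(1+\eta)},
\]
with $c$ independent of $z$. By the Phragm\'en--Lindel\"of principle in the two quadrants of $\operatorname{Re}s>0$, the function $\tilde S=e^{bs}S_\infty$ is bounded.

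We now replace the factor $e^{-bs}$ by
\[
F_\omega(z)=\exp\Big(-\frac b{2\omega}\int_{-\omega}^\omega\frac{z+e^{i\theta}}{z-e^{i\theta}}\,d\theta\Big).
\]
Its modulus is $e^{-\pi b/\omega}$ inside the band and $1$ on the rest of the circle. As $\omega\to0$, it tends to $e^{-bs}$ uniformly away from $z=1$.

Let $g=((z-1)/(2z))^\vartheta$, with $\vartheta>0$ small. Then $|g|\le1$ and $|\arg g|\le\pi\vartheta/2$. Choose an arc around $1$ on which $\|W_0\|\le J_0+\eta$. On that arc we use convexity of the norm, and off it $g=1+O(\vartheta)$. This gives $J(gS_\infty)\le J_0+\eta+O(\vartheta)$. Since $g(1)=0$, we also have $\|F_\omega g\tilde S-gS_\infty\|_\infty\to0$ as $\omega\to0$.

The function $S_\infty/F_\omega-g\tilde S$ tends to zero locally uniformly in $1<|z|\le\infty$ as $\vartheta,\omega\to0$. Let $v$ be its Hermite interpolant, as a polynomial in $1/z$, at the interpolation points. Then $S'=F_\omega(g\tilde S+v)$ satisfies the interpolation conditions. If $\eta$, then $\vartheta$, then $\omega$ are small, we have $J(S')<J_1$ and $|S'|\le ce^{-\pi b/\omega}$ on the band.

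Finally, replace $S'$ by a Fej\'er mean of high order, and restore the interpolation conditions with an arbitrarily small polynomial in $1/z$. By continuity of $W_0$ and $W_1$, the resulting rational sensitivity has $J<J_1$. Its modulus is at most $2ce^{-\pi b/\omega}$ for $|\theta|\le(1-\eta)\omega$. So the lower limit in the theorem is at least $(1-\eta)\pi b$, which tends to $\beta/c_*$ as $\eta\to0$.
\end{proof}

\section{Numerical examples}

The numbers below are rounded evaluations of the formulas above.

\subsection{An observer with a prescribed peak}

For an extended observer of a directly measured signal, the map from the signal to the innovation is $F=(z-1)^{r+1}/\chi_L$. Here $1/F$ is admissible, so Lemma~\ref{l:key} with $t_0=1$ gives a bound with no error term:
\[
|F(e^{i\omega})|\ge\|F\|_\infty^{\,1-\Gamma(\tan(\omega/2))} .
\]
Suppose that $\|F\|_\infty\le2$. At $\omega=0.2$, no order and no gain gives more than $34$~dB of attenuation, although Bode's integral allows about $88$~dB over the whole band. At frequencies $\omega\ge\pi/2$ there is no attenuation at all.

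\subsection{Time-varying uncertainties and delay}

For minimum-phase SISO plants, Theorem~\ref{t:fixed} gives the following exponents. They do not depend on the plant or on the fixed delay.
\begin{center}
\begin{tabular}{cccc}
\hline
$\omega$&Newton&best linear&ratio\\
\hline
$0.01$&$131.6$&$313.2$&$0.42$\\
$0.2$&$5.64$&$14.71$&$0.38$\\
$0.5$&$1.69$&$5.28$&$0.32$\\
$\pi/3$&$0.35$&$2$&$0.17$\\
\hline
\end{tabular}
\end{center}
If the plant also has no pole outside the unit circle, Theorem~\ref{t:long} determines the longest delay for which the Newton exponent is positive. Since $\log R\ge2Y_0/Y(R)$, the inequality $\mathcal E(\delta)>0$ requires
\[
\delta<\frac1{2Y_0}\max_{Y>0}Y\Big(1-\frac1{\Gamma(Y)}\Big)\approx0.089\cot\frac\omega2 .
\]
Letting $R\to1$ shows that $\mathcal E_0(\delta)>0$ whenever $\delta<\pi^{-1}\cot(\omega/2)\approx0.318\cot(\omega/2)$. The band model thus keeps a positive exponent through delays more than three times as long.

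\section{Conclusions}

Raising the order of a Newton-series observer-predictor does not make it as good as an unrestricted linear controller. For a fixed delay, its disturbance gain stays bounded away from zero beyond an explicit bandwidth. Below that bandwidth, for the SISO plants of Theorem~\ref{t:fixed} and small uncertainties, it delivers less than $42.2\%$ of the attainable attenuation in decibels. Chebyshev observer poles attain the best exponent within the family, and a different disturbance model in the same scheme attains the unrestricted one.

All the results concern constant gains, and the exponents are asymptotic. We have not determined the behaviour at $\omega=\omega_N$. The exact exponents for multivariable plants, for nonreal critical zeros, and for unstable or nonminimum-phase plants with long delays also remain open.

\appendix

\section{Proof of Lemma \ref{l:key}}\label{app:key}

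\emph{Item 1.} For real $s$,
\[
|\tau^2-s^2|^2-|t^2-s^2|^2=|\tau|^4-t^4+2s^2\big(t^2-\operatorname{Re}(\tau^2)\big)\ge0 .
\]
Hence the function
\[
s\longmapsto\frac{(t-s)(-t-s)}{(\tau-s)(-\bar\tau-s)}
\]
has modulus at most $1$ on the real axis. It is bounded and analytic in $\operatorname{Im}s<0$, so the same bound holds there. Multiplying over the roots of $P$ gives $|P(t)P(-t)|\le|P(\tau)P(-\bar\tau)|$. By the symmetry of $P$, this is the claim.

\emph{Item 2.} If $Y\ge t_0$, then $\alpha=1$, and item 1 gives \eqref{key} with $\varrho=0$. Otherwise, by scaling $t$, it suffices to treat $t_0=1$ and $Y<1$, and to find $\varrho$ supported in $[-2/3,2/3]$.

Take $\xi$ and $\sigma$ as in \eqref{stat}, and put $b=1/\cosh\xi$. Since $\xi>1$, we have $b<2/3$. On the complement of $[-b,b]$ define
\[
F(t)=\frac{Y(1+Y^2)}{\sqrt{Y^2+b^2}}\cdot\frac{\sqrt{t^2-b^2}}{(t^2-1)(t^2+Y^2)},
\]
with $\sqrt{t^2-b^2}\sim t$ at infinity. The residues of $F$ at $\pm iY$ are $-1/2$. By \eqref{stat}, its residues at $\pm1$ are
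\[
\frac{Y\sqrt{1-b^2}}{2\sqrt{Y^2+b^2}}=\frac{\tanh\xi\,\tanh\sigma}2=\frac\alpha2 .
\]
For $|t|<b$, set
\begin{align*}
\varrho(t)&=-\frac1\pi\operatorname{Im}F(t+i0)\\
&=\frac{Y(1+Y^2)\sqrt{b^2-t^2}}{\pi\sqrt{Y^2+b^2}\,(1-t^2)(t^2+Y^2)} .
\end{align*}
This satisfies the pointwise bound in \eqref{rho}, because $1+Y^2<2$ and $1-t^2>5/9$. With $\nu=\varrho\,dt+\frac\alpha2(\delta_1+\delta_{-1})$, Cauchy's formula gives
\[
F(t)=\int\frac{d\nu(s)}{t-s}-\frac t{t^2+Y^2}.
\]
As $F(t)=O(t^{-3})$, the measure $\nu$ has mass $1$.

Now consider
\[
D(t)=\int\log|t-s|\,d\nu(s)-\log|t-iY| .
\]
It tends to $0$ at infinity. On the real axis it is even, and $D'=\operatorname{Re}F$ away from $\pm1$. Therefore $D$ equals a constant $D_0$ on $[-b,b]$, decreases on $(b,1)$, and increases to $0$ on $(1,\infty)$.

To find $D_0$, integrate $D$ against the arcsine law of $[-b,b]$. The mean of $\log|t-s|$ under that law is $\log(b/2)$ for $s\in[-b,b]$. It is $\log(b/2)+\xi$ for $s=\pm1$, and $\log(b/2)+\sigma$ for $s=iY$. Hence $D_0=\alpha\xi-\sigma=0$.

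Thus $D\le0$ on the real axis. By the maximum principle, $D\le0$ in the lower half-plane. Summing $D$ over the roots of $P$ gives $\int\log|P|\,d\nu\le\log|P(iY)|$, which is \eqref{key}.

\section{Proof of Lemma \ref{l:long}}\label{app:long}

Put $\zeta=1/z$ and
\[
\Phi(\zeta)=\frac{\chi_K(z)\chi_L(z)}{(z-1)^{2n+r+1}},\qquad Q(\zeta)=\frac{\chi(z)\psi(z)}{z^{2n+d}} .
\]
As a function of $t$, $\Phi$ is an admissible polynomial $P$. The function $Q=\sum_jQ_j\zeta^j$ is a polynomial of degree at most $2n+d$. By \eqref{detS} and $S=1+O(\zeta^{d+1})$,
\begin{equation}\label{QPhi}
S=\frac{Q}{(1-\zeta)^{2n}\Phi},\quad Q=(1-\zeta)^{2n}\Phi+O(\zeta^{d+1}).
\end{equation}
Let $V=\sum_j|Q_j|$ and $U=\log(4^nV/|Q|)$. Then $U\ge0$ on the circle, and \eqref{long1} holds.

\emph{Proof of \eqref{long2}.} With $v=\zeta/(1-\zeta)$, we have $\Phi=\prod_j(1+(1-z_j)v)$, where the $z_j$ are the roots of $\chi_K\chi_L$. Since $\operatorname{Re}(1-z_j)>0$, pairing conjugate roots shows that $\Phi$ is a product of polynomials in $v$ of degree one or two with positive coefficients.

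For $i\le2n$, the function $(1-\zeta)^{2n}v^i$ is a polynomial in $\zeta$ of degree at most $2n$. For $i>2n$, its Taylor coefficients are nonnegative and nondecreasing. By \eqref{QPhi}, the numbers $Q_j$ with $2n<j\le d$ are therefore nonnegative and nondecreasing. So the largest $|Q_j|$ occurs at an index $j\le2n$ or $j\ge d$.

We use the inequality of \citet{Mahler},
\[
|Q_j|\le\binom{2n+d}{j}\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\log|Q(e^{i\theta})|\,d\theta\Big).
\]
At those indices the binomial coefficient is at most $(2n+d)^{2n}$. Hence $\int_{-\pi}^\pi U\,d\theta\le c\log d$. Since $|dt/d\theta|$ is bounded for $|t|\le2$, \eqref{long2} follows.

\emph{Proof of \eqref{long3}.} Write $\Phi=\sum_j\phi_j\zeta^j$, where $\phi_j\ge0$. By \eqref{QPhi}, $\sum_{j\le d}\phi_j$ is the coefficient of $\zeta^d$ in $Q/(1-\zeta)^{2n+1}$. Thus
\begin{equation}\label{sumphi}
\sum_{j\le d}\phi_j\le\binom{2n+d}{2n}V .
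\end{equation}
We bound the left side from below by exponential tilting, as in Cram\'er's theorem. For $0<s<1$, let $Z$ take the value $j$ with probability $\phi_js^j/\Phi(s)$. By the factorization of $\Phi$, $Z$ is a sum of independent variables $Z_i$. Each $Z_i$ is a mixture of sums of zero, one or two independent geometric variables on $\{1,2,\dots\}$ with mean $1/(1-s)$. Hence $\mathbb EZ_i^2\le3\mathbb EZ_i/(1-s)$, and
\[
\operatorname{Var}Z\le\frac{3\,\mathbb EZ}{1-s}.
\]
The mean $\mathbb EZ$ runs continuously from $0$ to $\infty$ as $s$ runs from $0$ to $1$. Choose $s$ with $\mathbb EZ=(1-\eta)d$.

If $d(1-s)\ge6/\eta^2$, Chebyshev's inequality shows that $(1-2\eta)d\le Z\le d$ with probability at least $1/2$. Consequently,
\[
\sum_{j\le d}\phi_j\ge\tfrac12\,\Phi(s)\,s^{-(1-2\eta)d}.
\]
If $d(1-s)<6/\eta^2$, Markov's inequality shows that $Z\le d$ with probability at least $\eta$, so $\sum_{j\le d}\phi_j\ge\eta\Phi(s)$. In this case $s^{-d}\le e^{12/\eta^2}$ for $d\ge12/\eta^2$, and the same lower bound holds with a constant depending on $\eta$ in place of $1/2$.

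Take $R=1/s$, so that $\Phi(s)=|P(iY(R))|$. Together with \eqref{sumphi}, this proves \eqref{long3}.

\end{document}
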